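# Exponential Convergence of Stochastic Continuation With a Rising Energy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the minimization of a function on a finite set by stochastic continuation (SC), that is, by annealing with a time-dependent energy. The existing theory makes the probability of failure after $N$ iterations polynomially small, with the optimal exponent of simulated annealing. We show that this probability becomes exponentially small if the relaxed energies are composed with a concave distortion whose kink rises with time. The horizon $N$ must be fixed in advance, and the inverse temperature must be large compared with $N$. Beyond that, we only require that the relaxed energies and the communication matrices converge and that the minima be accessible. The distortion can be chosen with no knowledge of the landscape, and the algorithm remains a Markov chain on the original state space. We find the exact exponent when the communication matrix is fixed and irreducible, has a positive diagonal, and links no two states of equal energy. Finally, for energies in a given interval and a symmetric irreducible communication matrix in which no state is adjacent to all the others, we prove that a rising threshold is minimax optimal up to a constant factor. The comparison is with all rules that depend only on time and on the two energies being compared, and that reject only uphill moves.

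**Index Terms**—Concave distortion, continuation methods, finite-time convergence, minimax rate, simulated annealing.

## I. INTRODUCTION

The problem studied here is to minimize a nonconstant function $U$ on a finite set $E$ by running a Markov chain $(X_n)$ on $E$ for a prescribed number $N$ of iterations. Let $U_{\min}$ be the minimum of $U$ and let $E_{\min}$ be the set on which it is attained. Performance is measured by the probability of failure

$$\mathcal M(N)=\max_{x\in E}\mathrm P(X_N\notin E_{\min}\mid X_0=x). \tag{1}$$

For simulated annealing (SA) with a nondecreasing cooling schedule, the best possible order of $\mathcal M(N)$ is $N^{-1/D}$, where $D$ is the difficulty of the energy landscape [2]–[4].

Motivated by piecewise constant reconstruction, Robini, Lachal, and Magnin [1] let the energy depend on the inverse temperature $\beta$ and named the resulting method stochastic continuation (SC). Their main theorem shows that SC attains the exponent $1/D$ if the relaxed energies $U_\beta$ approach $U$ at speed $O(1/\beta)$. Robini and Magnin [5] and Robini and Reissman [6] later weakened the assumptions and allowed the communication mechanism to vary as well, obtaining exponents arbitrarily close to $1/D$. The same exponent governs recent parallel-trial algorithms [7]. A fixed concave distortion of the energy lowers $D$ [8], [1, Th. 2], but the rate stays polynomial.

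Faster methods use additional information. Catoni's iterated energy transformation [9] outperforms SA by updating a distortion from the energies observed during the run. Landscape modification, developed by Choi [11], [12] from an idea of Fang, Qian, and Gong [10], flattens the energy above a threshold, and it is the construction closest to ours. The analysis in [12] needs the threshold to lie between $U_{\min}$ and the lowest nonglobal local minimum, while [11] suggests tuning it with the running minimum. One may also store the best state visited [13], [14]. This trivially gives an exponential rate at fixed temperature, but the algorithm is then a chain on $E\times E$. None of these results says whether SC itself, with no memory and no information on $U_{\min}$, can do better than a power of $N$.

Our first contribution is to show that it can. We flatten the relaxed energy above a threshold that moves upward according to a deterministic schedule. The ground states become almost absorbing before any other state does, and the time that elapses until the threshold reaches a trap is proportional to $N$. Theorem 1 gives an exponential bound on (1) for any convergent family of relaxed energies and, under a few more assumptions, the exact exponent. The time-dependent distortion cannot be dispensed with: under the assumptions of [1], and with $D>0$, no nondecreasing schedule improves on the order $N^{-1/D}$.

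Our second contribution is a matching lower bound. Consider the rules that see the landscape only through the two energies being compared and that reject only uphill moves. For energies in an interval of length $R$ and a tolerance $\delta$, Theorem 2 shows that the minimax probability of failure of these rules is $\rho_*^{N/\lfloor R/\delta\rfloor}$ up to a constant factor. Here $\rho_*$ is an explicit eigenvalue associated with the communication matrix, which is assumed symmetric and irreducible, with no state adjacent to all the others.

The shape of our distortion is borrowed from [8] and [10]–[12]. Acceptance criteria that depend on a deadline are familiar from threshold heuristics [15] and optimal stopping [16], and giving each possible value its own time slot is a known device in leader election [17]. To our knowledge, the convergence rates below and their optimality are new.

Section II presents the algorithm and its convergence. Section III deals with optimality, and Section IV returns to the reconstruction problem of [1]. The proofs are in the appendices.

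## II. ANNEALING WITH A RISING THRESHOLD

Given a Markov matrix $q$ on $E$ and a function $G:E\to\mathbb R$, let $P[q,G]$ be the Markov matrix with off-diagonal entries

$$P[q,G](x,y)=q(x,y)\exp\big(-(G(y)-G(x))^+\big).$$

A path is *admissible* if $q$ is positive on each of its steps.

### A. Stochastic Continuation

An SC algorithm is specified by relaxed energies $(U_\beta)$, communication matrices $(q_\beta)$, and a cooling schedule $(\beta_n)$. Its $n$th transition matrix is $P[q_{\beta_n},\beta_nU_{\beta_n}]$. Theorem 1 of [1] assumes that $q_\beta=q$ is symmetric and irreducible with a positive diagonal, that $U_\beta(x)$ is continuous in $\beta$, and that

$$\sup_\beta\,\beta\,|U_\beta(x)-U(x)|<\infty\quad\text{for all }x\in E. \tag{2}$$

It concludes that SC is a generalized SA algorithm with difficulty

$$D=\max_{x\notin E_{\min}}\ \min_{y\in E_{\min}}\frac{H(x,y)-U(x)}{U(x)-U_{\min}},$$

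where $H(x,y)$ is the smallest maximum of $U$ along an admissible path from $x$ to $y$. When $D>0$, it follows from [4] that suitable exponential schedules give

$$\ln\mathcal M(N)\sim-D^{-1}\ln N. \tag{3}$$

It also follows from [2], [3] that no nondecreasing schedule brings $\mathcal M(N)$ below a constant multiple of $N^{-1/D}$. We use these facts only for comparison.

### B. Exponential Convergence

Fix $b\ge0$. For each horizon $N$, choose inverse temperatures $\beta_1\le\dots\le\beta_N$ and thresholds $c_1\le\dots\le c_N$, and set

$$\psi_n(u)=\min\{u,c_n\}+\frac b{\beta_n}(u-c_n)^+. \tag{4}$$

This function is nondecreasing, and it is concave as soon as $\beta_n\ge b$. We study the chain with transition matrices

$$P_n=P\big[q_{\beta_n},\ \beta_n\,\psi_n\circ U_{\beta_n}\big],\qquad 1\le n\le N. \tag{5}$$

The inverse temperature is thus $\beta_n$ below the threshold and $b$ above it. We make three assumptions.

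- **(A1)** As $\beta\to\infty$, $U_\beta\to U$ pointwise and $q_\beta\to q$ entrywise.
- **(A2)** Every state is joined to $E_{\min}$ by an admissible path for $q$.
- **(A3)** As $N\to\infty$, $\beta_1/N\to\infty$ and the empirical distribution of $c_1,\dots,c_N$ converges weakly to a probability measure $\mu$ on $\mathbb R$ without atoms.

The exponent is expressed as follows. Let $u_0<\dots<u_m$ be the values of $U$. Put $I_j=(u_j,u_{j+1})$ for $-1\le j\le m$, with $u_{-1}=-\infty$ and $u_{m+1}=+\infty$. Write $E^\circ=E\setminus E_{\min}$ and $E_j=\{U>u_j\}$, and let

$$d(x)=\sum_{y:\,U(y)<U(x)}q(x,y)$$

be the probability of proposing a downhill move from $x$. The *$j$-class* of $x\in E_j$ consists of $x$ and the states that communicate with $x$ by admissible paths within $E_j$. For $0\le j\le m$ and $x\in E^\circ$, define

$$r_j(x)=\begin{cases}1-d(x),&\text{if }x\notin E_j,\\ \text{the spectral radius of }P[q,bU]\text{ restricted to the }j\text{-class of }x,&\text{if }x\in E_j,\end{cases}$$

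and let $\rho_j=\max_{x\in E^\circ}r_j(x)$.

Let $U_{\rm trap}>U_{\min}$ be the lowest energy of a state $x\in E^\circ$ with $d(x)=0$, or $+\infty$ if there is no such state. By (A2), $r_j(x)<1$ for all $x\in E_j$. Hence $\rho_j\le1$, with strict inequality if $u_j<U_{\rm trap}$.

Finally, write $x\leadsto_j y$ if there is an admissible path from $x$ to $y$ within $E^\circ$, possibly of length zero, whose uphill steps all start in $E_j$. An *itinerary* is a sequence $x_0,\dots,x_m$ in $E^\circ$ such that $x_j\leadsto_jx_{j+1}$ for all $j<m$. Our main result is proved in Appendix I.

**Theorem 1:** Assume that $E$ is finite and that (A1)–(A3) hold.

(i) The algorithm (5) satisfies

$$\limsup_{N\to\infty}\mathcal M(N)^{1/N}\le\prod_{j=0}^m\rho_j^{\,\mu(I_j)}, \tag{6}$$

where $0^0=1$. The right-hand side is less than one whenever $\mu$ gives positive mass to the interval $(U_{\min},U_{\rm trap})$.

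(ii) Suppose in addition that $q_\beta=q$ is irreducible with a positive diagonal, that $U(x)\ne U(y)$ whenever $x\ne y$ and $q(x,y)>0$, and that $\mu(I_j)>0$ for $-1\le j\le m$. Then $\ln\mathcal M(N)\sim-\Gamma N$, where

$$\Gamma=\min_{\text{itineraries}}\ \sum_{j=0}^m\mu(I_j)\ln\frac1{r_j(x_j)}\in(0,\infty). \tag{7}$$

*Remarks:*

1) No knowledge of the landscape is needed. Take $\beta_1\ge N^2$, and let $c_n$ be the quantile of order $n/(N+1)$ of a law with a positive density on $\mathbb R$. This single choice gives exponential convergence for every landscape and every family satisfying (A1) and (A2). Part (i) requires neither continuity in $\beta$, nor (2), nor any symmetry of $q$.

2) If $U$ is known to take its values in $(A,B)$, the algorithm fits the format of [1] exactly, with an exponential schedule and a family that does not depend on $N$. Define $\widetilde U_\beta$ by composing $U_\beta$ with the distortion (4) at inverse temperature $\beta$ and threshold
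$$c(\beta)=A+(B-A)\operatorname{dist}(\ln\beta,2\mathbb Z).$$
Take $\ln\beta_n=2\lceil\ln N\rceil+(n-1)/(N-1)$. Then (A3) holds with $\mu$ uniform on $[A,B]$, and $\widetilde U_{\beta_N}=U_{\beta_N}$ for large $N$. The family $(\widetilde U_\beta)$ violates (2), which is why the polynomial lower bound does not apply.

3) As an example, take three states in a row with energies $0$, $h$, $1$, where $h>1$. Let each neighbor be proposed with probability $1/3$, the remaining mass being on the diagonal. The best rate available from [1] is $N^{-1/(h-1)}$. With $b=0$ and the schedule of Remark 2, formula (7) gives
$$\Gamma=\frac1{B-A}\ln\frac6{3+\sqrt5}.$$

### C. A Nonasymptotic Bound

In Theorem 1, all the energies $U_{\beta_n}$ are close to $U$ when $N$ is large. The next result holds at every horizon and lets arbitrary relaxations guide the search. Its proof is in Appendix II.

**Proposition 1:** Let $U:E\to[A,B]$ and $0<\delta\le B-A$, and put $K=\lfloor(B-A)/\delta\rfloor$ and $W=\lfloor(U-A)/\delta\rfloor$. Let $V_1,\dots,V_T$ be functions on $E$ with $\max V_i-\min V_i\le L$, and let $(Y_i)$ be the chain with transition matrices $P[q,V_i]$. Let $(X_n)$ run through $K$ blocks of $T$ steps, using at step $i$ of block $k\in\{1,\dots,K\}$ the matrix

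$$P\big[q,\ \beta\min\{W,k\}+V_i\big],\qquad\beta\ge L.$$

Then, for every initial state and every $w\in\mathbb R$,

$$\mathrm P\big(U(X_{KT})\ge w+\delta\big)\le\max_{z\in E}\mathrm P\Big(\min_{0\le i\le T}U(Y_i)>w\ \Big|\ Y_0=z\Big)+KTe^{L-\beta}. \tag{8}$$

Thus, up to $\delta$ and a term that vanishes as $\beta\to\infty$, the last state of $X$ is as good as the best state visited by $Y$ from its worst starting point. The price is a factor $K$ in time. We now show that this factor is unavoidable in a broad class of algorithms.

## III. OPTIMALITY

In this section, $q$ is fixed and satisfies the following condition.

- **(A4)** The matrix $q$ is symmetric and irreducible, and for every $x$ there is $y\ne x$ with $q(x,y)=0$.

Let $\rho_*$ be the largest spectral radius of a matrix obtained from $q$ by deleting one state. Under (A4), $0<\rho_*<1$.

An *acceptance rule* with horizon $N$ is a sequence $a$ of functions $a_1,\dots,a_N:\mathbb R^2\to[0,1]$ such that $a_n(u,v)=1$ whenever $v\le u$. At step $n$, the associated chain moves from $x$ to $y\ne x$ with probability $q(x,y)\,a_n(U(x),U(y))$. This class contains SA with any schedule, monotone or not. It also contains every SC algorithm with communication matrix $q$ whose energies are time-dependent nondecreasing distortions of $U$.

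### A. Sharing Time Between Energy Levels

Any acceptance rule has to divide its $N$ iterations among the possible values of the minimum. The following statement, proved in Appendix III, makes this precise.

**Proposition 2:** Under (A4), there is a constant $\kappa>0$, depending only on $q$, with the following property. For any $A<B$ and any acceptance rule with horizon $N$, there is a nondecreasing function $\tau:[A,B]\to\{0,\dots,N\}$ such that, for all $u<v$ in $[A,B]$,

$$\mathcal M(N)\ge\kappa\,\rho_*^{\,\tau(v)-\tau(u)} \tag{9}$$

for some energy $U:E\to[A,B]$ that equals $u$ at one state and is at least $v$ at all the others.

### B. The Minimax Rate

Define

$$\mathcal M_\delta(N)=\max_{x}\mathrm P\big(U(X_N)\ge U_{\min}+\delta\mid X_0=x\big),$$

$$\mathcal R(N)=\max_x\mathrm E\big(U(X_N)-U_{\min}\mid X_0=x\big).$$

In the next theorem, the infima are over acceptance rules with horizon $N$, and the suprema are over energies $U:E\to[A,B]$. The proof is in Appendix IV.

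**Theorem 2:** Under (A4), there is a constant $\alpha>1$, depending only on $q$, such that the following holds for all $A<B$ and $N\ge1$.

(i) For $0<\delta\le B-A$ and $K=\lfloor(B-A)/\delta\rfloor$,

$$\alpha^{-1}\rho_*^{N/K}\le\inf_a\sup_U\mathcal M_\delta(N)\le\alpha\,\rho_*^{N/K}. \tag{10}$$

The same bounds hold for $\mathcal M(N)$ if the supremum is restricted to energies with $u_1-u_0\ge\delta$.

(ii) The mean residual energy satisfies

$$\alpha^{-1}\frac{B-A}N\le\inf_a\sup_U\mathcal R(N)\le\alpha\,\frac{B-A}N. \tag{11}$$

Both upper bounds are attained by rules with a rising threshold.

*Remarks:*

1) Take $b=0$ and $\mu$ uniform on $[A,B]$ in Theorem 1. If $U:E\to[A,B]$ has $u_1-u_0\ge\delta$, the right-hand side of (6) is at most $\rho_*^{\delta/(B-A)}$. This one algorithm therefore has the minimax exponent for all integer values of $(B-A)/\delta$ at once.

2) Let $K=(B-A)/\delta\ge2$ be an integer. The energies with $u_1-u_0\ge\delta$ include landscapes of difficulty $K-1$, on which SA needs of the order of $\varepsilon^{-(K-1)}$ iterations to fail with probability at most $\varepsilon$. By (10), the optimal number is asymptotic to $K\ln\varepsilon/\ln\rho_*$ as $\varepsilon\to0$.

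3) Some condition such as the last part of (A4) is necessary. If $q$ is uniform on $E$, greedy descent fails with probability at most $\rho_*^N$, whatever the value of $K$.

4) The lower bounds do not cover algorithms that may reject downhill moves, store past values, or use more information about a state than its energy. In particular, they do not cover general relaxations $U_\beta$.

## IV. APPLICATION TO 3-D RECONSTRUCTION

In [1], a state assigns a quantized value to each voxel, and $U$ is the sum of a quadratic data term and a Potts penalty. The relaxed energies are obtained by replacing the 0–1 potential with continuous approximations, and they converge pointwise to $U$ [1, Prop. 2]. Theorem 1(i) therefore applies to this family with any irreducible updating mechanism. The speed condition [1, eq. (18)], imposed there to secure (2), is not needed.

Proposition 1 makes active use of the relaxations. Take $V_i=\beta_iU_{\beta_i}$, so that $Y$ is a complete run of the undistorted SC algorithm. Suppose that this run visits $\{U\le w\}$ with probability at least $1/2$ from every starting point. Repeat it $\ell$ times within each block. By (8) and the Markov property, the final energy is then less than $w+\delta$ except with probability at most $2^{-\ell}+K\ell Te^{L-\beta}$.

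These guarantees do not remove the curse of dimension. Single-voxel updating on the full configuration space satisfies (A4) as soon as there are two voxels and two levels. The Rayleigh quotient of a constant vector then gives $\rho_*\ge1-1/(|E|-1)$. The worst-case exponent is thus at most of order $1/|E|$, and good performance on large volumes must come from the structure of the particular landscape. We have not run numerical experiments.

## V. CONCLUSION

The existing theory of SC shows that a time-dependent energy does no harm, in that the polynomial rate of SA is preserved. We have shown that it can do much more. When the horizon is known, a rising threshold replaces (3) by an exponential rate for every convergent family of relaxed energies with accessible minima. Under (A4), the resulting worst-case rate is optimal up to a constant factor among acceptance rules. We leave open the question of how much can be gained from relaxations that use more than the energy of the current state.

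## APPENDIX I
## PROOF OF THEOREM 1

We use the following standard facts on nonnegative matrices [18]. The spectral radius is the largest of the spectral radii of the communicating classes. It does not increase when we pass to a principal submatrix, and it decreases strictly if the matrix is irreducible and the submatrix is proper. An irreducible matrix has a positive eigenvector for its spectral radius.

### A. Preliminaries

Fix $\eta>0$ such that $4\eta<\min_{0\le j<m}(u_{j+1}-u_j)$. Write $U_n=U_{\beta_n}$, and take $N$ so large that $|U_n-U|\le\eta$ on $E$ for all $n$. All $o(1)$ terms refer to $N\to\infty$ and are uniform in $n$. We record three properties of step $n$.

- **(F1)** If $U(y)<U(x)$, a proposed move from $x$ to $y$ is accepted. Indeed, $U_n(y)<U_n(x)$ and $\psi_n$ is nondecreasing.

- **(F2)** If $U(y)>U(x)$ and $c_n\ge U(x)+2\eta$, the move is accepted with probability at most $e^{-\beta_1\eta}$. Indeed, $\psi_n(U_n(x))=U_n(x)\le U(x)+\eta$, whereas $\psi_n(U_n(y))\ge U(x)+2\eta$.

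- **(F3)** If $c_n\le U(x)-2\eta$, then row $x$ of $P_n$ equals row $x$ of $P[q_{\beta_n},bU_n]$, and hence equals row $x$ of $P[q,bU]$ up to $o(1)$. Indeed, both matrices accept the moves that decrease $U$. For any other move, $U_n$ exceeds $c_n$ at both ends, and $\beta_n\psi_n$ has slope $b$ there.

An accepted move of the kind described in (F2) is called a *leak*. The probability that a leak occurs during the run is at most $Ne^{-\beta_1\eta}$. By (A3), the $N$th root of this bound tends to zero.

For $-1\le j\le m$, let

$$J_j=\{n:\ u_j+2\eta\le c_n\le u_{j+1}-2\eta\}.$$

These are disjoint intervals of integers, in increasing order. Since $\mu$ has no atoms, $|J_j|/N$ tends to a limit $\mu_j(\eta)$, and $\mu_j(\eta)\to\mu(I_j)$ as $\eta\to0$. We say that the chain *stays in $C$ during $J_j$* if it lies in $C$ before and after every step of $J_j$.

**Lemma 1:** Let $0\le j\le m$, let $C\subset E^\circ$ be nonempty, and put $r=\max_{x\in C}r_j(x)$. For each $\varepsilon\in(0,1/3)$ there is a constant $\kappa_0$ such that, for all large $N$ and from any state at the beginning of $J_j$, the chain stays in $C$ during $J_j$ with probability at most $\kappa_0(r+3\varepsilon)^{|J_j|}$.

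*Proof:* Let $Q$ be the restriction of $P[q,bU]$ to $C\cap E_j$. Each of its communicating classes lies in a $j$-class, so its spectral radius is at most $r$. On $C\cap E_j$, define

$$f=\sum_{k\ge0}(r+\varepsilon)^{-k}Q^k\mathbf 1.$$

Then $f\ge1$ and $Qf\le(r+\varepsilon)f$ on this set. For $x\in C$ with $U(x)=u_i\le u_j$, set $f(x)=\varepsilon^{j+1-i}$. Set $f=0$ outside $C$.

Let $n\in J_j$. If $x\in C\cap E_j$, then (F3) gives

$$P_nf(x)\le(r+\varepsilon)f(x)+\varepsilon+o(1).$$

Now let $x\in C\setminus E_j$. By (F1), the energy is unchanged with probability at most $1-d(x)+o(1)$. At states of lower energy, $f$ is at most $\varepsilon f(x)$. By (F2), the energy increases with probability $o(1)$. Hence

$$P_nf(x)\le(r+\varepsilon)f(x)+o(1).$$

In both cases, $P_nf\le(r+3\varepsilon)f$ on $C$ for large $N$. Iterating this inequality proves the lemma with $\kappa_0=\max_Cf/\min_Cf$. $\square$

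### B. Proof of (i)

Once $c_n\ge u_0+2\eta$, any exit from $E_{\min}$ is a leak. So if there is no leak and $X_N\in E^\circ$, the chain stays in $E^\circ$ during each of $J_0,\dots,J_m$. Lemma 1 with $C=E^\circ$ and the Markov property yield

$$\mathcal M(N)\le Ne^{-\beta_1\eta}+O(1)\prod_{j=0}^m(\rho_j+3\varepsilon)^{|J_j|}.$$

Take $N$th roots and let $N\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. This gives (6).

If $\mu$ charges $(U_{\min},U_{\rm trap})$, it charges some $I_j$ with $u_0\le u_j<U_{\rm trap}$. For this $j$ we have $\rho_j<1$, which proves the last assertion.

### C. Proof of (ii)

We have $\Gamma>0$ because $\mu(I_0)>0$ and $\rho_0<1$. We have $\Gamma<\infty$ because $r_j(x)\ge q(x,x)>0$ and constant sequences are itineraries. Take $\eta$ so small that every $\mu_j(\eta)$ is positive. Then $|J_j|\ge|E|$ for all $j$ when $N$ is large, and $J_m$ ends at step $N$.

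*Upper bound:* Suppose that there is no leak and that $X_N\in E^\circ$. For $0\le j\le m$, let $y_j$ be the state just before the first step of $J_j$, and put $y_{m+1}=X_N$. From that step on, the chain remains in $E^\circ$, follows an admissible path apart from holding, and moves uphill only from $E_j$. It therefore stays during $J_j$ in the set

$$C_j=\{z:\ y_j\leadsto_jz\leadsto_jy_{j+1}\}.$$

Let $x_j$ maximize $r_j$ on $C_j$. For $j<m$ we have $x_j\leadsto_jy_{j+1}\leadsto_{j+1}x_{j+1}$. Since $\leadsto_{j+1}$ implies $\leadsto_j$, the sequence $(x_j)$ is an itinerary. Apply Lemma 1 to the sets $C_j$ and sum over the finitely many possible sequences $(y_j)$. This gives

$$\mathcal M(N)\le Ne^{-\beta_1\eta}+O(1)\max_{\text{itineraries}}\prod_{j=0}^m(r_j(x_j)+3\varepsilon)^{|J_j|}.$$

Passing to the limit as before, we obtain $\limsup\mathcal M(N)^{1/N}\le e^{-\Gamma}$.

*Lower bound:* Fix an itinerary $(x_j)$ and put $x_{m+1}=x_m$. Let $p>0$ be smaller than every diagonal entry of $q$ and every positive entry of $P[q,bU]$. At any step, the chain holds with probability at least $p$. We force the following behavior.

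1) During the last $|E|$ steps of $J_{-1}$, the chain goes to $x_0$ and waits there. By irreducibility and (F3), this has probability at least $p^{|E|}$ from any state, for large $N$.

2) The chain holds at every step that belongs to none of $J_{-1},\dots,J_m$.

3) For $j\ge0$, during the first $t=|J_j|-|E|$ steps of $J_j$, the chain remains at $x_j$ if $x_j\notin E_j$, and in the $j$-class of $x_j$ otherwise.

   In the first case, no neighbor of $x_j$ has the same energy. By (F1) and (F2), the holding probability is $1-d(x_j)-o(1)\ge(1-\varepsilon)r_j(x_j)$.

   In the second case, (F3) shows that $P_n\ge(1-\varepsilon)P[q,bU]$ entrywise on the class for large $N$. We apply this inequality repeatedly to a positive eigenvector of the restriction of $P[q,bU]$ to the class.

   In both cases, the required event has probability at least a positive constant times $((1-\varepsilon)r_j(x_j))^t$.

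4) During the last $|E|$ steps of $J_j$, the chain goes to $x_{j+1}$ and waits there. Its current state $z$ satisfies $z\leadsto_jx_{j+1}$, and a shortest path witnessing this has fewer than $|E|$ steps. Each step starts in $E_j$ or is strictly downhill. By (F3) and (F1), the probability is at least $p^{|E|}$.

On this event $X_N=x_m\in E^\circ$. Therefore

$$\liminf_{N\to\infty}\mathcal M(N)^{1/N}\ge(1-\varepsilon)\,p^{\,1-\sum_{j=-1}^m\mu_j(\eta)}\prod_{j=0}^mr_j(x_j)^{\mu_j(\eta)}.$$

The exponent of $p$ tends to zero with $\eta$. Let $\eta$ and $\varepsilon$ tend to zero and maximize over itineraries. The lower limit is at least $e^{-\Gamma}$, as required. $\square$

## APPENDIX II
## PROOF OF PROPOSITION 1

The bound is trivial if $w<A$ or $w>B-\delta$. Otherwise, $k=\lfloor(w-A)/\delta\rfloor+1$ lies in $\{1,\dots,K\}$, and the set $S=\{W<k\}$ satisfies

$$\{U\le w\}\subset S\subset\{U<w+\delta\}.$$

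Consider any step in a block $k'\ge k$, and let $G=\beta\min\{W,k'\}+V_i$. For $x\in S$ and $y\notin S$, we have $G(y)-G(x)\ge\beta-L\ge0$. So moves into $S$ are always accepted, and the chain leaves $S$ with probability at most $e^{L-\beta}$ per step.

In block $k$, the function $\min\{W,k\}$ is constant outside $S$. The transition probabilities between distinct states outside $S$ are thus the same for $X$ and $Y$. The holding probabilities of $X$ outside $S$ are no larger than those of $Y$, because $X$ accepts every move into $S$. Hence the probability that $X$ remains outside $S$ throughout block $k$ is at most the first term on the right of (8).

If $X_{KT}\notin S$, then either $X$ remained outside $S$ throughout block $k$, or it left $S$ at some step of a block $k'\ge k$. A union bound gives (8). $\square$

## APPENDIX III
## PROOF OF PROPOSITION 2

Choose $x$ such that the restriction $Q$ of $q$ to $E\setminus\{x\}$ has spectral radius $\rho_*$.

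We claim that $Q$ is irreducible. Suppose not, and let $C$ be a connected component of $E\setminus\{x\}$ with spectral radius $\rho_*$. Pick $x'$ in another component. The restriction of $q$ to $C\cup\{x\}$ is irreducible, so its spectral radius exceeds $\rho_*$. Since $C\cup\{x\}\subset E\setminus\{x'\}$, this contradicts the definition of $\rho_*$.

By (A4), choose $y\ne x$ with $q(x,y)=0$. Let $\varphi>0$ satisfy $Q\varphi=\rho_*\varphi$, and put

$$\theta=\frac{\min\varphi}{\max\varphi},\qquad s=1-q(x,x)>0.$$

Let $h$ be the minimum, over $z\ne x$, of the probability that the chain with matrix $q$ started at $z$ reaches $y$ before $x$. Since $Q$ is irreducible, $h>0$.

Given an acceptance rule, put $\sigma_n(u)=a_n(u,B)$ for $u\in[A,B]$, and define

$$t(u)=\min\Big\{t\in\{0,\dots,N\}:\ \sum_{n=t+1}^N\sigma_n(u)\le\tfrac12\Big\}.$$

For $u<w$ in $[A,B]$, let $U_{u,w}$ equal $u$ at $x$, $w$ at $y$, and $B$ elsewhere. All neighbors of $x$ and of $y$ have energy $B$. So at step $n$, the chain accepts moves from $x$ with probability $\sigma_n(u)$, moves from $y$ with probability $\sigma_n(w)$, and all other moves with probability one. We start it at $y$ and bound the probability of failure in three steps.

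*Step 1: being away from $x$.* Let $\xi$ be the first time $n\ge(t(u)-1)^+$ at which $X_n\ne x$. If $t(u)=0$, then $\xi=0$. Otherwise $\sum_{n=t(u)}^N\sigma_n(u)>1/2$, so

$$\mathrm P(\xi>N)\le\prod_{n=t(u)}^N(1-s\sigma_n(u))\le e^{-s/2}.$$

*Step 2: avoiding $x$ until time $t(w)$.* Let $Q_n$ be the restriction to $E\setminus\{x\}$ of the $n$th transition matrix. It differs from $Q$ only in row $y$, and

$$Q_n\varphi(y)=\sigma_n(w)\rho_*\varphi(y)+(1-\sigma_n(w))\varphi(y)\ge\rho_*\varphi(y).$$

Thus $Q_n\varphi\ge\rho_*\varphi$. On $\{\xi\le N\}$, put $\xi'=\max\{\xi,t(w)\}$. Given the past up to time $\xi$, the chain avoids $x$ from $\xi$ to $\xi'$ with probability at least

$$\theta\rho_*^{\,\xi'-\xi}\ge\theta\rho_*^{\,1+(t(w)-t(u))^+}.$$

*Step 3: avoiding $x$ until time $N$.* Until it meets $x$ or $y$, the chain moves according to $q$. So with probability at least $h$, after time $\xi'$ it reaches either $y$ or the horizon without visiting $x$. If it reaches $y$, it remains there until time $N$ with probability at least $1-\sum_{n>t(w)}\sigma_n(w)\ge1/2$.

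Combining the three steps, the energy $U_{u,w}$ satisfies

$$\mathcal M(N)\ge\kappa\,\rho_*^{\,(t(w)-t(u))^+},\qquad\kappa=\tfrac12(1-e^{-s/2})\,\theta h\rho_*. \tag{12}$$

Finally, define $\tau(u)=\min_{w\in[u,B]}t(w)$. The minimum is attained because $t$ takes finitely many values, and $\tau$ is nondecreasing. Given $u<v$, choose $w\ge v$ with $t(w)=\tau(v)$. Since $t(u)\ge\tau(u)$ and $\tau(v)\ge\tau(u)$, we have $(t(w)-t(u))^+\le\tau(v)-\tau(u)$. So (9) follows from (12) with $U=U_{u,w}$. $\square$

## APPENDIX IV
## PROOF OF THEOREM 2

*Lower bounds:* Given an acceptance rule, let $\tau$ be as in Proposition 2. The $K$ increments

$$\tau(A+(k+1)\delta)-\tau(A+k\delta),\qquad 0\le k<K,$$

sum to at most $N$, so one of them is at most $N/K$. The corresponding energy has $u_1-u_0\ge\delta$, and it satisfies

$$\mathcal M_\delta(N)=\mathcal M(N)\ge\kappa\rho_*^{N/K}.$$

This proves the lower bounds in (i). For (ii), take $\delta=(B-A)/N$, so that $K=N$. Then $\mathcal R(N)\ge\delta\mathcal M_\delta(N)\ge\kappa\rho_*(B-A)/N$.

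*Upper bound in (i):* If $N<K$, the bound holds as soon as $\alpha\ge1/\rho_*$. Otherwise, let $T=\lfloor N/K\rfloor$. Accept every move during the first $N-KT$ steps, and then run the chain of Proposition 1 with $V_i=0$. This is an acceptance rule, because $\min\{W,k\}$ is a nondecreasing function of $U$. Choose $\beta$ so that $Ne^{-\beta}\le\rho_*^{N/K}$.

Let $Q$ be the restriction of $q$ to the complement of one global minimum of $U$. It is symmetric with spectral radius at most $\rho_*$. By the Cauchy–Schwarz inequality, the row sums of $Q^T$, the $T$th power of $Q$, are at most $\sqrt{|E|}\,\rho_*^T$. Inequality (8) with $w=U_{\min}$ now gives

$$\mathcal M_\delta(N)\le\big(1+\sqrt{|E|}/\rho_*\big)\rho_*^{N/K}.$$

If $u_1-u_0\ge\delta$, the left-hand side equals $\mathcal M(N)$.

*Upper bound in (ii):* For $n\ge0$, put $c_n=A+n(B-A)/N$. Let $a_n(u,v)=1$ if $v\le u$ or $u\ge c_n$, and let $a_n(u,v)=0$ otherwise. This is the zero-temperature limit of (5) with $b=0$ and $U_\beta=U$.

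Let $n_0$ be the least $n$ with $c_n>U_{\min}$. Since $U$ is nonconstant, $1\le n_0\le N$, and $c_{n_0-1}\le U_{\min}$. From time $n_0-1$ on, couple $X$ with a chain $Z$ having matrix $q$, so that the two agree until the first step $n\ge n_0$ at which $U(X_{n-1})<c_n$. From that step on, the energy of $X$ never increases, because the thresholds do not decrease.

Let $\zeta$ be the number of steps that $Z$ takes to reach $E_{\min}$. If $n_0+\zeta\le N$, the step just described occurs no later than $n_0+\zeta$, so $U(X_N)<c_{n_0+\zeta}$. If $n_0+\zeta>N$, then $U(X_N)\le B<c_{n_0+\zeta}$. In both cases,

$$U(X_N)-U_{\min}\le c_{n_0+\zeta}-c_{n_0-1}=(\zeta+1)\frac{B-A}N.$$

The mean of $\zeta$ is at most the largest mean hitting time between two states for $q$, which is finite and depends only on $q$. Taking expectations completes the proof. $\square$
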